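# An Exponential Lower Bound for Linear Programming with Greedily Chosen Active Columns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Karmarkar suggested running his algorithm with only some of the columns active. We study the version that keeps the current basis, activates the $s$ further columns that together give the greatest improvement, and solves the restricted program exactly. Consider nondegenerate programs with $m$ rows, $n$ columns and a finite optimum, and let $\mu=\min(m,n-m)$. If $s\ge m(n-m)/n$, the method ends within $2\mu+1$ steps. We prove that this threshold is correct up to a constant factor. For a small absolute constant $c_0>0$ and every $1\le s\le c_0\mu$, the method can take $2^{c_0\max(s,\mu/s)}$ steps on data of polynomial length. In particular, it can take $2^{\Omega(n)}$ steps when a constant fraction of all columns is brought in at every step. The construction couples Klee–Minty cubes to an error-correcting code.

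## 0. Comments on the Result

### 0.1 Multiple Columns

The simplex method brings in one column at a time, and Karmarkar's polynomial-time algorithm works with all of them. In Section 0.7 of [1], Karmarkar raises the intermediate possibility of a well-chosen active subset, with parallel machines in mind. He does not specify a method.

The natural reading is to run the algorithm on the active columns, keep the resulting basis, and replace the other active columns. Large programs are solved in a similar way in practice [2].

We ask how many columns must be active for polynomial time to survive. We give the method the best possible choice at every step, free of charge. Geometrically, it jumps to the best vertex on any $s$-dimensional face through the current vertex.

### 0.2 Worst-case Bounds

For $s=1$ this is the greatest-improvement rule. Jeroslow [4], building on Klee and Minty [3], showed that it is exponential. Amenta and Ziegler [5] explained such examples as deformed products, and Black [6] treats whole families of single-column rules. Fearnley's exponential bound for policy iteration [7] concerns a method that exchanges many columns at once, but selects them by local comparisons.

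A deformed product can be made to resist $s$ columns by giving every coordinate $\Theta(s)$ obstacles of its own. We do this in Section 5.1 and get $2^{\Omega(n/s)}$ steps. That bound is only polynomial when $s=n/\log n$, and constant when $s=\Theta(n)$.

Our main result, Theorem 2, gives $2^{\Omega(n)}$ steps with $s=\Theta(n)$, even to halve the initial optimality gap. We know of no earlier superpolynomial bound in this range. The order of the exponent is best possible, since there are fewer than $2^n$ bases.

The theorem also covers every rule that brings in at most $s$ columns and does at least as well as the best choice of $\lfloor0.9995s\rfloor$ columns. Such a rule may use memory, randomization, or knowledge of the optimum.

### 0.3 Polytopes and Codes

Several ingredients are borrowed.

- A Klee–Minty cube can have all its vertices on one planar shadow [8].
- Our encoding circuit is Spielman's [9].
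- We relax its parity gates as in linear programming decoding [10].
- Rubinstein [11] used codes to keep the parts of a long path far apart, for fixed-point problems.
- Our upper bound is Johnson's argument for constant-weight codes [12].

The new part is a mechanism that makes a method driven by one linear objective keep restoring the codeword that obstructs it.

### 0.4 Limits of the Result

The result concerns the active-column variation, and says nothing against the iteration bound of the full algorithm. It does not cover methods that leave inactive variables at positive values. Those can converge in polynomially many steps while changing only $m+1$ variables at a time [13].

Some restriction on the choice of columns is unavoidable, since improving edge paths of quasi-polynomial length always exist [14].

Our constant $c_0$ is very small, and we do not determine the exact threshold. Nor do we determine the right exponent when $1\ll s\ll\mu$.

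## 1. Informal Outline

This section is motivation only. The proofs do not depend on it.

### 1.1 Columns as Hyperplanes

Let $H$ be an affine function on a polytope. Add the equation $u-v=H(y)$, with $u,v\ge0$. A basis contains at most one of $u,v$, so crossing the hyperplane $H=0$ costs one entering column. We call $H$ a *guard*. When there are many guards, a step is essentially an optimization over the points reachable with $s$ crossings.

### 1.2 Locks

We lay out exponentially many *stations* along which the objective decreases. The method will follow them if every shortcut crosses more than $s$ guards.

A station is described by $\Theta(s)$ bits, and we can afford only $O(1)$ guards per bit. We therefore encode the bits and guard the bits of the codeword. Any movement toward a distant station then disturbs a constant fraction of these guards. Such a system of guards is a *lock*.

### 1.3 The Clock

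A lock could be opened gradually over many steps. To prevent this we add a third system of guards, the *clock*, which lies across the intended route. Crossing a clock guard gains more than weakening a lock, so the clock absorbs almost all of the budget.

Some damage remains, so we use two locks. One holds while the method earns a small reward for repairing the other, and they exchange roles at each station.

## 2. Main Construction

### 2.1 Problem Definition

Consider a program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0,$$

with a finite optimum, where $A$ is $m\times n$ of rank $m$ and $0<m<n$. It is *nondegenerate* if all basic variables are positive at every feasible basis.

For a feasible basis $B$, let $\operatorname{val}(B)$ be its objective value. Let $\operatorname{best}_s(B)$ be the least value of a feasible point with at most $s$ nonzero coordinates outside $B$. An *$(s,s')$-run* is a sequence of feasible bases with

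$$|B_{t+1}\setminus B_t|\le s,\qquad \operatorname{val}(B_{t+1})\le\operatorname{best}_{s'}(B_t).$$

A *greedy run* is an $(s,s)$-run. Ties may be broken arbitrarily.

Let $P=\{y\in\mathbf R^d: a_i(y)\ge0,\ i=1,\dots,F\}$ be a polytope, and let $f,H_1,\dots,H_N$ be affine functions. The *guarded program* has nonnegative variables $a_i,u_g,v_g$, and minimizes $f(y)$ subject to

$$a_i=a_i(y),\qquad u_g-v_g=H_g(y).$$

Since $P$ is bounded, the slacks $a_i$ determine $y$ affinely. Eliminating $y$ gives a program in the form above, with $m=F-d+N$ and $n=F+2N$. A constant term in the objective is immaterial.

### 2.2 Assumptions and Parameters

**1.** We use the existence of lossless expanders [15]. There are constants $\Delta\ge2$ and $0<\alpha<1$ such that, for each power of two $\ell\ge2$, there is a bipartite multigraph $\Gamma_\ell$ with these properties:

- It has $\ell$ left vertices of degree $\Delta$, and $\ell/2$ right vertices.
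- Every left set $U$ with $|U|\le\alpha\ell$ has at least $3\Delta|U|/4$ neighbors.

By counting edges, at least $|U|$ right vertices then meet exactly one edge from $U$.

**2.** The polytope below will have at most $c_1rK$ variables and inequalities in total, where $c_1\ge16$ is an integer depending only on $\Delta$. Fix a multiple of eight $K\ge32000c_1/\alpha$. Thus $K$ is an absolute constant. Given a large $s$, choose a power of two $r$ so that $\omega=c_1rK$ satisfies

$$1000\,\omega\le s<2000\,\omega. \tag{1}$$

In particular,

$$2s/K<\alpha rK/8. \tag{2}$$

**3.** Let $G=O(r)$ be the number of wires in the circuit below. Put

$$W=2s,\qquad M=K(2^r-1),\qquad \Lambda_0=r8^r2^G,\qquad \Lambda=4K\Lambda_0,$$

$$\beta=\frac1{8M\Lambda},\qquad \varepsilon=\frac{\beta^2}{8MW}.$$

We take $s$ large enough that $M>4W$. All these numbers have $O(s)$ bits.

### 2.3 Description of the Program

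**The circuit.** Regard $\Gamma_\ell$ as a circuit in which each right vertex computes the parity of its incoming edges. It does so by a chain of two-input XOR gates, starting from a constant wire $0$.

We define a circuit $C_r$ with $r$ inputs and a list of $4r$ outputs. The circuit $C_1$ lists its input four times. For $r\ge2$,

$$C_r(\xi)=(\xi,\ \eta,\ \Gamma_{2r}(\eta)),\qquad\text{where }\eta=C_{r/2}(\Gamma_r(\xi)).$$

It has at most $6\Delta r$ gates.

**A register.** Take the Klee–Minty cube in the variables $\zeta_1,\dots,\zeta_r$, with $\zeta_0=0$:

$$p_i=\zeta_i-\zeta_{i-1}\ge0,\qquad q_i=2^i-1-\zeta_{i-1}-\zeta_i\ge0 .$$

Here $1\le p_i+q_i<2^i$. At a vertex exactly one of $p_i,q_i$ vanishes for each $i$, and $T=\zeta_r$ takes each of the values $0,\dots,2^r-1$ at exactly one vertex.

Put $Q=\sum_i(2^i-1)p_i$. Since $p_iq_i=(2^i-1)p_i-\zeta_i^2+\zeta_{i-1}^2$, we have $Q=T^2$ at every vertex.

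Add a real variable for each nonconstant wire of $C_r$. Require the three wires of each gate to lie in the tetrahedron $\operatorname{conv}\{000,011,101,110\}$. Tie the inputs to the cube by

$$2^{-r}p_i\le\xi_i\le p_i,\qquad 2^{-r}q_i\le1-\xi_i\le q_i. \tag{3}$$

This polytope is a *register*. The cube vertex with $T=t$ extends to a point $\rho_t$ of the register at which all wires are $0$ or $1$.

**The track.** Take $K$ registers, with functions $T_k,Q_k$ for $0\le k<K$. Extend the first notation to all integers by $T_{k+K}=T_k-1$. The *track* is the polytope obtained by requiring

$$g_k=T_{k-1}-T_k\ge0 .$$

The $g_k$ have period $K$ and sum to $1$ over a period.

For $0\le j\le M$, the *station* $V_j$ is the point at which register $k$ is at $\rho_t$ with $t=\lceil(j-k)/K\rceil$. There $g_j=1$. Passing from $V_j$ to $V_{j+1}$ changes only register $j\bmod K$. Define

$$X=\sum_{k=0}^{K-1}T_k,\qquad Y=\sum_{k=0}^{K-1}\big[KQ_k+(2k+1-K)T_k\big],\qquad E_j=Y-2jX+j^2 .$$

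That passage increases $X$ by $1$ and $Y$ by $2j+1$. Hence $X(V_j)=j$, $Y(V_j)=j^2$ and $E_j(V_{j'})=(j-j')^2$.

**The objective.** The polytope $P$ is the track with two more variables, subject to

$$0\le\phi_e\le\beta\sum_{0\le k<K,\ k\equiv e\ (\mathrm{mod}\ 2)}g_k,\qquad e=0,1.$$

The objective is

$$f=E_M-\beta(\phi_0+\phi_1).$$

**The locks.** A *literal* is a function $w$ or $1-w$, where $w$ is one of the $4rK$ outputs. For $e=0,1$, lock $e$ consists of $K$ copies of the guard $\lambda-\phi_e$ for each literal $\lambda$. Since consecutive stations differ in one register,

$$\text{at most }16rK\le\omega\text{ lock guards have }\lambda(V_j)\ne\lambda(V_{j+1}). \tag{4}$$

**The clock.** Define a triangle wave on the integers by $\operatorname{tri}(k)=k$ for $|k|\le K/4$ and $\operatorname{tri}(k+K/2)=-\operatorname{tri}(k)$. For integers $j$, and for $x\in\mathbf Z+\frac12$ with $|x|<W$, put

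$$h_j=\sum_{k=0}^{K-1}\operatorname{tri}(k-j)\,g_k,\qquad H_{j,x}=h_j-x\varepsilon .$$

The clock guards are the $H_{j,x}$ with $0\le j<K/2$. Since $H_{j+K/2,x}=-H_{j,-x}$, every $H_{j,x}$ is a clock guard up to sign.

There are $16rK^2+KW=O(s)$ guards in all. The guarded program therefore has $O(s)$ columns and encoding length polynomial in $s$.

## 3. Underlying Structure

We state the theorems from the top down. Theorems 2–5 are proved in Section 4, and Theorem 1 in Section 5.

### 3.1 The Main Bounds

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. Let $0<m<n$, $\mu=\min(m,n-m)$ and $s_*=m(n-m)/n$, so that $\mu/2\le s_*\le\mu$.

(i) If $s\ge s_*$, every greedy run on a nondegenerate $m\times n$ program with a finite optimum reaches the optimum within $1+2s_*/(s+1-s_*)$ steps.

(ii) If $1\le s\le c_0\mu$, there is such a program, of encoding length polynomial in $n$, with a feasible basis from which every greedy run needs at least $2^{c_0\max(s,\mu/s)}$ steps.

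**Theorem 2.** There is an absolute constant $C$ such that, for every sufficiently large $s$, there is a nondegenerate program with a finite optimum, at most $Cs$ columns and encoding length polynomial in $s$, together with a feasible basis $B_0$, having the following property. Every $(s,\lfloor0.9995s\rfloor)$-run from $B_0$ needs at least $2^{s/C}$ steps to halve the optimality gap.

### 3.2 From Bases to Signs

A *state* is a pair $(y,\sigma)$ with $y\in P$, $\sigma\in\{\pm1\}^N$ and $\sigma_gH_g(y)\ge0$ for every guard $g$. For $z\in P$, define

$$\operatorname{toll}(\sigma,z)=\#\{g:\sigma_gH_g(z)<0\}.$$

A guard that vanishes at $z$ contributes nothing, whatever its sign. A *move* from $(y,\sigma)$ leads to a state $(y',\sigma')$ such that:

- **(M1)** $\sigma$ and $\sigma'$ differ in at most $s+\omega$ places.
- **(M2)** $f(y')\le f(z)$ for every $z\in P$ with $\operatorname{toll}(\sigma,z)\le s-2\omega$.

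A state *represents* a feasible basis $B$ if $y$ is the point given by $B$, $\sigma_g=+1$ whenever $u_g$ is basic, and $\sigma_g=-1$ whenever $v_g$ is basic.

**Theorem 3.** Every feasible basis is represented by a state. States representing consecutive bases of an $(s,s-\omega)$-run are related by a move. For any state $(z,\sigma)$, some state $(y,\sigma)$ with $f(y)\le f(z)$ represents a feasible basis.

### 3.3 A Single Move

Write an integer $\pi$ as $\pi=2Wj+i$ with $-W\le i<W$, and call $j$ its station. A sign vector gives a sign to every $H_{j',x}$. It is *at position $\pi$* if, for $|j'-j|<K/2$,

$$H_{j',x}\text{ has sign }+\quad\Longleftrightarrow\quad 2Wj'+x<\pi. \tag{5}$$

It suffices to check (5) for any $K/2$ consecutive values of $j'$ that include $j$. If two positions have their stations in one such range, their clock signs differ in exactly $|\pi-\pi'|$ places.

A lock guard is *open* if its sign is $+$, and *closed* otherwise. It is a *defect* at station $j$ if it is open with $\lambda(V_j)=0$, or closed with $\lambda(V_j)=1$. Unless stated otherwise, the defects of a state are counted at its own station.

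A state with station $j$ is *settled* if lock $j\bmod2$ has no defect and, in both locks, all guards with $\lambda(V_j)=1$ are open.

**Theorem 4.** Let a state be at position $\pi$, with station $1\le j\le M/4$ and at most $200\omega$ defects. After any move:

(i) The new state is at a position $\pi'$ with $s/2<\pi'-\pi\le s+\omega$.

(ii) If $\pi'$ also has station $j$, the new state is settled.

(iii) If at least one of the two states is settled, each lock has gained at most $6\omega$ defects.

### 3.4 Geometry of the Track

**Theorem 5.** Let $0\le j\le M$ and $\phi\ge0$. The following hold at every point of the track.

(a) $E_j\ge1-g_j\ge0$, and every output is within $\Lambda E_j$ of its value at $V_j$.

(b) Suppose that fewer than $\alpha rK/8$ outputs differ by more than $\phi$ from their values at $V_j$. Then

$$|h_{j'}-(X-j')|\le\Lambda\phi\qquad\text{for }|j'-j|\le K/8,$$

$$\operatorname{sign}(j-j')\,h_{j'}\ge1-\Lambda\phi\qquad\text{for }K/8<|j'-j|\le K/4 .$$

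## 4. Analysis of the Construction

### Proof of Theorem 5

We need two lemmas. The first is Spielman's distance argument, applied to marked wires.

**Lemma 4.1.** Mark some nonconstant wires of $C_r$ so that no gate has exactly one marked terminal. If an input is marked, then at least $\alpha r$ outputs are marked.

*Proof.* The case $r=1$ is clear. In general, a parity chain with exactly one marked incoming edge has a marked output.

If more than $\alpha r$ inputs are marked, we are done. Otherwise expansion gives a marked wire in $\Gamma_r(\xi)$, so by induction at least $\alpha r/2$ positions of $\eta$ are marked. If more than $\alpha r$ are marked, we are again done. Otherwise expansion gives at least as many marked positions in $\Gamma_{2r}(\eta)$ as in $\eta$, and the total is at least $\alpha r$. ∎

For a point of a register, the *deviation* of a wire is its distance from its value at $\rho_t$. Put $D_t=Q-2tT+t^2$.

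**Lemma 4.2.** We have $|T-t|\le D_t$, and every deviation is at most $\Lambda_0D_t$. If fewer than $\alpha r$ outputs have deviation greater than $\phi$, then $D_t\le\Lambda_0\phi$.

*Proof.* At the cube vertex with $T=t'$, the value of $D_t$ is $(t'-t)^2\ge|t'-t|$. The first claim follows by convexity.

Let $S$ be the sum of the $r$ slacks $p_i,q_i$ that vanish at vertex $t$. Both $S$ and $D_t$ are affine and vanish at that vertex. At the other vertices, $1\le S\le2^{r+1}$ and $1\le D_t\le4^r$. Thus

$$S\le2^{r+1}D_t,\qquad D_t\le4^rS .$$

At a gate, each deviation is at most the sum of the other two. Indeed, the deviations are affine on the tetrahedron, and the inequality holds at its four vertices. By (3), input deviations are at most $S$. Hence all deviations are at most $2^GS\le\Lambda_0D_t$.

For the last claim we may assume $\phi>0$, and then take a limit. One of the intervals $(2^l\phi,2^{l+1}\phi]$, $0\le l\le G$, contains no deviation. Mark the wires whose deviations lie above this interval. By the triangle inequalities, no gate has exactly one marked terminal.

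Fewer than $\alpha r$ outputs are marked, so by Lemma 4.1 no input is marked. Input deviations are therefore at most $2^G\phi$. Now (3) gives $S\le r2^r2^G\phi$, and so $D_t\le\Lambda_0\phi$. ∎

We prove (a). Let $t_k=T_k(V_j)$, and let $D^{(k)}$ be $D_{t_k}$ evaluated on register $k$. Then

$$E_j=\sum_{k=0}^{K-1}\Big[KD^{(k)}+\big(2(Kt_k+k-j)+1-K\big)(T_k-t_k)\Big],$$

because both sides have the same linear part and vanish at $V_j$. Since $0\le Kt_k+k-j\le K-1$, the coefficient of $T_k-t_k$ has absolute value at most $K-1$. Hence

$$E_j\ge\sum_kD^{(k)}\ge\sum_k|T_k-t_k|\ge1-g_j .$$

The bound on the outputs follows from Lemma 4.2.

We prove (b). Put $\delta=\Lambda_0\phi$. Among any $K/8$ registers, one has fewer than $\alpha r$ outputs with deviation greater than $\phi$. By Lemma 4.2 there are indices

$$j-K/8\le k_1<j\le k_2<j+K/8$$

with $|T_{k_1}-1|\le\delta$ and $|T_{k_2}|\le\delta$. The $g_k$ with $k$ in the interval $I=(k_1,k_2]$ therefore sum to at least $1-2\delta$.

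Summation by parts gives

$$X-j'=KT_{k_2}+\sum_{k=k_2-K+1}^{k_2}(k-j')\,g_k .$$

Suppose $|j'-j|\le K/8$. Then $\operatorname{tri}(k-j')=k-j'$ on $I$, and the two differ by at most $3K/2$ on the rest of the range of summation. Thus

$$|h_{j'}-(X-j')|\le K\delta+3K\delta=\Lambda\phi.$$

Suppose $K/8<|j'-j|\le K/4$. Then $\operatorname{sign}(j-j')\operatorname{tri}(k-j')\ge1$ on $I$, and $|\operatorname{tri}|\le K/4$ everywhere. Thus

$$\operatorname{sign}(j-j')\,h_{j'}\ge1-2\delta-K\delta/2\ge1-\Lambda\phi.\qquad∎$$

### Proof of Theorem 4

Suppose an output differs by more than $\phi_e$ from its value at $V_j$. Its literal that vanishes at $V_j$ then exceeds $\phi_e$, and this forces $K$ defects in lock $e$. By (2) we obtain:

$(*)$ If a state has at most $2s$ defects at station $j$, then Theorem 5(b) applies to it, both with $\phi=\phi_0$ and with $\phi=\phi_1$.

For $\pi=2Wj+i$ with $0\le j\le M/2$, put $R=M-j$ and

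$$\Phi(\pi)=R^2-R(2i+1)\varepsilon .$$

We have $|\Phi(\pi)-R^2|\le\beta^2/4$. So $\Phi$ is strictly decreasing, and varies by at most $\beta^2/2$ within a station.

For $j\ge1$ and $\chi\in\{0,1\}$, define a comparison point $z(\pi,\chi)\in P$. Its track coordinates are those of the point with $X=j+(i+1)\varepsilon$ on the polygonal line $V_0V_1\cdots V_M$. With $e=j\bmod2$, its other coordinates are

$$\phi_e=\chi\beta(1-|i+1|\varepsilon),\qquad\phi_{1-e}=0 .$$

At this point $h_j=(i+1)\varepsilon$, and each $h_{j'}$ is within $W\varepsilon$ of $\operatorname{tri}(j-j')$. Its clock signs are therefore those of position $\pi+1$.

For a state with station $j$, let $\chi=1$ if all guards of lock $j\bmod2$ with $\lambda(V_j)=0$ are closed, and let $\chi=0$ otherwise. We call $\chi$ the *flag* of the state.

**Lemma 4.3.** A state $(y,\sigma)$ at position $\pi$, with station $0\le j\le M/2$, flag $\chi$ and at most $2s$ defects, satisfies

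$$f(y)\ge\Phi(\pi)-\chi\beta^2+\tfrac12E_j(y). \tag{6}$$

For $1\le j\le M/2$ and either value of $\chi$,

$$f(z(\pi,\chi))<\Phi(\pi)-\chi\beta^2. \tag{7}$$

*Proof.* We use the identity

$$f=R^2+E_j-2R(X-j)-\beta(\phi_0+\phi_1).$$

Let $e=j\bmod2$. Theorem 5(a) gives $\phi_{1-e}\le\beta(1-g_j)\le\beta E_j$. By (5), $h_j\le(i+\frac12)\varepsilon$. By $(*)$,

$$X-j\le(i+\tfrac12)\varepsilon+\Lambda\beta E_j .$$

Always $\phi_e\le\beta$. If $\chi=0$, an open guard with $\lambda(V_j)=0$ gives $\phi_e\le\lambda\le\Lambda E_j$. In both cases,

$$f(y)\ge\Phi(\pi)-\chi\beta^2+(1-2R\Lambda\beta-\beta^2-\Lambda\beta)E_j .$$

The last coefficient is at least $1/2$, which proves (6).

At $z(\pi,\chi)$ we have $E_j=|i+1|\varepsilon\le W\varepsilon$. Therefore

$$f(z(\pi,\chi))\le R^2+2W\varepsilon-2R(i+1)\varepsilon-\chi\beta^2 .$$

Since $R>2W$, (7) follows. ∎

Now let $(y,\sigma)\to(y',\sigma')$ be the move in Theorem 4.

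**The new state has a position.** By (1), (4) and (M1), $\sigma'$ has at most $s+202\omega\le2s$ defects at each of the stations $j-1,j,j+1$. Apply $(*)$ at station $j$, noting that $\Lambda\phi_0\le1/4$ and $W\varepsilon<1/4$.

Consider the clock guards $H_{j',x}$ with $j-K/4<j'\le j+K/4$, in increasing order of $2Wj'+x$. At $y'$ they are positive for $j'<j-K/8$ and negative for $j'>j+K/8$. In between, $h_{j'}$ drops by at least $1/2$ when $j'$ increases by one, so the values of the guards are strictly decreasing.

Their signs thus have the form (5) for some $\pi'$. By (M1), $|\pi'-\pi|\le s+\omega$. From now on $j'$ denotes the station of $\pi'$ and $\chi'$ the new flag. We have $|j'-j|\le1$, so (6) applies to the new state.

**Parts (i) and (ii).** Let $\pi_1=\pi+\lceil s/2\rceil$. The clock contributes $\lceil s/2\rceil+1$ to the toll from $\sigma$ to $z(\pi_1,1)$.

A lock guard contributes only if it is a defect at the station of $\pi_1$, or if its literal varies on the segment of the polygonal line containing $z(\pi_1,1)$. By (4) there are at most $202\omega$ such guards. The total toll is at most $s-2\omega$.

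By (6), (M2) and (7),

$$\Phi(\pi')+(1-\chi')\beta^2+\tfrac12E_{j'}(y')<\Phi(\pi_1). \tag{8}$$

Hence $\pi'>\pi_1$, which proves (i).

If $j'=j$, then $\pi_1$ also has station $j$, so $\Phi(\pi_1)-\Phi(\pi')\le\beta^2/2$. Now (8) forces $\chi'=1$ and $E_j(y')<\beta^2$. By Theorem 5(a), every literal with $\lambda(V_j)=1$ exceeds $1/2$ at $y'$, so its guards are open. This proves (ii).

**Part (iii).** Let $z=z(\pi',\chi')$. By (6) and (7), $f(z)<f(y')$. So (M2) implies

$$\operatorname{toll}(\sigma,z)>s-2\omega. \tag{9}$$

Count defects at station $j'$. Let $a$ be the number of defects that the move repairs, and $a'$ the number that it creates.

We bound the toll in (9). The clock contributes $\pi'-\pi+1$. At most $\omega$ lock guards have a literal that varies on the segment containing $z$. Any other contributing guard is of one of two kinds.

1. It has $\lambda(V_{j'})=0$, it is open in $\sigma$, and its lock has $\phi_e(z)>0$. Then $\chi'=1$ and $e=j'\bmod2$. So the guard is closed in $\sigma'$, and has been repaired.

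2. It has $\lambda(V_{j'})=1$ and is closed in $\sigma$. If the new state is settled, all such guards have been repaired. If the old state is settled, they all have $\lambda(V_j)=0$, so by (4) there are at most $\omega$ of them.

Consequently

$$s-2\omega<(\pi'-\pi+1)+a+2\omega .$$

On the other hand, (M1) says that $(\pi'-\pi)+a+a'\le s+\omega$. Hence $a'\le5\omega$. Changing the station of reference from $j$ to $j'$ adds at most $\omega$ further defects. ∎

### Proof of Theorem 3

The columns $u_g$ and $v_g$ are negatives of each other, so a basis contains at most one of them. If it contains neither, then $H_g(y)=0$ and either sign may be used. This happens for at most $d$ guards, because a basis has $F-d+N$ columns and at most $F$ of them are slacks.

Suppose a guard changes sign between consecutive bases. Then either one of its columns enters, or the new basis contains neither. There are at most $s+d$ such guards, which gives (M1).

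To realize a point $z$ we need, besides the current basis, at most the following columns:

- the $F$ slacks;
- one column for each guard counted in the toll;
- one column for each of the at most $d$ guards that have no basic column.

Since $F+d\le\omega$, this gives (M2).

Finally, given $(z,\sigma)$, restrict the program to the slacks and the guard columns selected by $\sigma$. These columns have rank $m$ and realize $z$. An optimal basis of the restricted program is as required. ∎

### Proof of Theorem 2

At $V_1$, with $\phi_0=\phi_1=0$, choose signs with no defect. They are at position $2W$. By Theorem 3 there is a feasible basis $B_0$ represented by a settled state with these signs and with $f\le(M-1)^2$.

Consider an $(s,s-\omega)$-run from $B_0$. We show by induction that its states have at most $200\omega$ defects during the first $M/4-1$ steps. As long as this holds, Theorem 4 applies and has the following consequences.

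A station has $4s$ positions. By (i), no station is skipped, at most eight states share a station, and two consecutive moves cannot both change the station.

By (ii), every state except possibly the first at each station is settled. The initial state is settled too. So the last state at each station is settled, and (iii) applies to every move.

Each lock has no defect initially, and none at any settled state of a station of its own parity. At any time, including just after the latest move, each lock was therefore free of defects at most nine moves earlier. By (iii), the total number of defects is at most $2\cdot9\cdot6\omega<200\omega$. This completes the induction.

During these steps the station is at most $M/4$, so (6) gives $f\ge9M^2/16-1$. The optimal value lies in $[-\beta^2,0]$, because $E_M\ge0$, $E_M(V_M)=0$ and $\phi_0+\phi_1\le\beta$. Thus the gap starts at no more than $M^2$ and remains at least $9M^2/16-1$.

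It remains to remove degeneracy. Make the usual lexicographic perturbation, replacing $b$ by

$$b+A_{B_0}(\theta,\theta^2,\dots,\theta^m)^T.$$

Every basic coordinate of every basis becomes a nonzero polynomial in $\theta$, with coefficients of polynomial length. By Cramer's rule we can choose $\theta>0$, of length polynomial in $s$, so that:

- The new program is nondegenerate, and $B_0$ is feasible for it.
- Its feasible bases are feasible for the old program.
- Strict inequalities between the old values of bases are preserved.
- The value of each basis changes by less than $1$.

The new program has a finite optimum, since dual feasibility does not depend on $b$.

Take an $(s,s-\omega)$-run of the new program, and a set $J$ of at most $s-\omega$ columns. The new program restricted to $B_t\cup J$ has a basis $B'$ that is both primal and dual feasible. Then $B'$ is also optimal for the old program restricted to $B_t\cup J$. The new value of $B_{t+1}$ is at most that of $B'$, so the same is true of their old values. The run is therefore an $(s,s-\omega)$-run of the old program.

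Gaps in the two programs differ by at most $2$, and $9M^2/16-3>(M^2+2)/2$. So the gap is not halved within $M/4-1\ge2^r$ steps. Finally, (1) gives $r=\Omega(s)$ and $\lfloor0.9995s\rfloor\ge s-\omega$. ∎

## 5. Extensions to Other Numbers of Columns

### 5.1 Few Entering Columns

The next example is a deformed product in the manner of [4, 5].

**Theorem 5.1.** For all $r,s\ge1$ there is a nondegenerate program of polynomial encoding length, with $m=r(2s+1)$ and $n=2m$, and a feasible basis from which every greedy run takes at least $2^r-1$ steps.

*Proof.* Minimize $y_r$ over the cube $y_{j-1}\le y_j\le4^j-y_{j-1}$, $1\le j\le r$, where $y_0=0$. Let $\varepsilon_j=(4s)^{-j}$. At level $j$ consider the hyperplanes

$$y_j=y_{j-1}+l\varepsilon_j,\qquad y_j=4^j-y_{j-1}-l\varepsilon_j,\qquad l=0,\dots,s .$$

Those with $l=0$ define facets, and we make the others guards.

The $2s+2$ hyperplanes of one level are strictly ordered over the cube. A basis makes $r$ hyperplanes tight, so feasible bases correspond to choices of one hyperplane at each level. They are nondegenerate. Moving a choice by $k$ places in the order brings in exactly $k$ columns.

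Describe the choice at level $j$ by its depth $l_j$ and its side $\tau_j$, which is $+1$ for the lower family and $-1$ for the upper. With $\theta_j=\tau_j\cdots\tau_r$,

$$y_r=U(\tau)+\sum_j\theta_jl_j\varepsilon_j ,$$

where the $U(\tau)$ are distinct integers. The sum has absolute value at most $1/3$, and $\varepsilon_j>s\sum_{k>j}\varepsilon_k$. A greedy step therefore minimizes $(U,\theta_1l_1,\dots,\theta_rl_r)$ lexicographically within its budget.

Call level $j$ *wrong* if $\theta_j=-1$. A change of sides decreases $U$ exactly when the highest changed level was wrong. Changing the side of level $j$ costs at least $s+1-l_j$, so it is impossible at depth zero.

Start with all levels wrong and all depths zero. Let $j$ denote the lowest wrong level. We maintain two conditions: all other wrong levels have depth zero, and if $l_j>0$ then all lower levels have depth zero.

*Case 1: $l_j=0$.* No improving change of sides is affordable. The step reduces the depths below $j$ in order, and only when they are all zero does it increase $l_j$. Since $l_j$ can absorb $s$ units, no higher level moves. The conditions are preserved.

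*Case 2: $l_j>0$.* The only affordable improving change of sides is at level $j$ alone. It makes level $j$ right and all lower levels wrong. Fewer than $s$ units of the budget remain, and level $1$ absorbs them all. The conditions are again preserved.

Read the indicators of the wrong levels as a binary number, with level $1$ least significant. Case 1 leaves this number unchanged, and Case 2 subtracts one. It starts at $2^r-1$ and is zero at the optimum. ∎

### 5.2 Proof of Theorem 1(ii)

A program can be enlarged without changing its greedy runs. Adding a new variable with the equation $x=1$ increases $m$ and leaves $n-m$ fixed. Adding a zero column of cost $1$ increases $n-m$ and leaves $m$ fixed.

Take $c_0$ small. Theorem 5.1 with $r=\lfloor\mu/(2s+1)\rfloor$ gives $2^{\Omega(\mu/s)}$ steps, which settles the case $s\le\mu/s$.

Otherwise $s>\mu/s\ge1/c_0$, so $s$ is large enough for Theorem 2. Its program has at most $Cs\le\mu$ columns and requires $2^{s/C}$ steps. In either case, enlarge the program to size $m\times n$. ∎

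### 5.3 Proof of Theorem 1(i)

By nondegeneracy, the values of a greedy run decrease strictly until its first optimal basis $B_L$. For $t+2\le t'\le L$,

$$\operatorname{val}(B_{t'})<\operatorname{val}(B_{t+1})\le\operatorname{best}_s(B_t),$$

so $|B_{t'}\setminus B_t|\ge s+1$.

Let $w_t$ be the indicator vector of $B_t$, with $m/n$ subtracted from every coordinate. For such $t,t'$,

$$|w_t|^2=s_*,\qquad w_t^Tw_{t'}=s_*-|B_{t'}\setminus B_t|\le-(s+1-s_*).$$

There are $q=\lfloor L/2\rfloor+1$ even indices. Taking the squared length of the sum of their vectors gives

$$0\le qs_*-q(q-1)(s+1-s_*).$$

Hence $L\le1+2s_*/(s+1-s_*)$. ∎

## REFERENCES

1. N. Karmarkar, "A new polynomial-time algorithm for linear programming," Proc. 16th ACM STOC (1984), 302–311. Journal version: Combinatorica 4 (1984), 373–395.
2. R. E. Bixby, J. W. Gregory, I. J. Lustig, R. E. Marsten and D. F. Shanno, "Very large-scale linear programming: a case study in combining interior point and simplex methods," Operations Research 40 (1992), 885–897.
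3. V. Klee and G. J. Minty, "How good is the simplex algorithm?" in Inequalities III, Academic Press (1972), 159–175.
4. R. G. Jeroslow, "The simplex algorithm with the pivot rule of maximizing criterion improvement," Discrete Mathematics 4 (1973), 367–377.
5. N. Amenta and G. M. Ziegler, "Deformed products and maximal shadows of polytopes," Contemporary Mathematics 223 (1999), 57–90.
6. A. E. Black, "Exponential lower bounds for many pivot rules for the simplex method," arXiv preprint (2024).
7. J. Fearnley, "Exponential lower bounds for policy iteration," Proc. ICALP (2010), 551–562.
8. B. Gärtner, C. Helbling, Y. Ota and T. Takahashi, "Large shadows from sparse inequalities," arXiv:1308.2495 (2013).
9. D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," IEEE Trans. Information Theory 42 (1996), 1723–1731.
10. J. Feldman, M. J. Wainwright and D. R. Karger, "Using linear programming to decode binary linear codes," IEEE Trans. Information Theory 51 (2005), 954–972.
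11. A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," Proc. 57th IEEE FOCS (2016), 258–265.
12. S. M. Johnson, "A new upper bound for error-correcting codes," IRE Trans. Information Theory 8 (1962), 203–207.
13. S. T. McCormick and A. Shioura, "Minimum ratio canceling is oracle polynomial for linear programming, but not strongly polynomial, even for networks," Operations Research Letters 27 (2000), 199–207.
14. G. Kalai, "Upper bounds for the diameter and height of graphs of convex polyhedra," Discrete and Computational Geometry 8 (1992), 363–372.
15. M. Capalbo, O. Reingold, S. Vadhan and A. Wigderson, "Randomness conductors and constant-degree lossless expanders," Proc. 34th ACM STOC (2002), 659–668.
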